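# Lion Finishes as Newton's Method and Breaks Ties by Linear Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Liu, Liang and Liu showed that the Lion optimizer minimizes a loss $f$ under the constraint $\|x\|_\infty\le 1/\lambda$. Their Lyapunov function identifies the problem being solved, but not how a trajectory ends. Near an unconstrained minimizer the argument of the sign function tends to zero, where the update is discontinuous. We determine what happens there, for Lion and for its analogue in any norm, including Muon.

At a nondegenerate interior minimum, the Lion ODE becomes exactly Newton's flow after a finite time. At an interior limit of any convex or analytic loss, however degenerate, it follows Newton's flow asymptotically or converges faster than every exponential. This yields a sharp exponential rate that does not depend on the loss. The effect is caused by Lion's two distinct momentum coefficients, and we find the exact rate when they coincide. For overparameterized linear models, Lion maximizes the inner product with its initial momentum over all feasible interpolants. For almost every initial momentum, however small, a model fitted to $n$ examples therefore ends with all but at most $n$ weights equal to $\pm1/\lambda$. We also prove discrete-time versions for linear models and local versions for nonlinear models.

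## 1 Introduction

Lion [1] was found by program search. Chen, Liu, Liang and Liu [2] explained it as a method for constrained optimization, and their framework was later applied to Muon [3]. These works, and subsequent rate analyses such as [4, 5], show that a measure of stationarity becomes small. We ask what the algorithm does once that measure is small.

**Lion-$\phi$ and Its ODE.** Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and let $\phi$ be its dual norm. With step size $h$, the Lion-$\phi$ update is

$$
\begin{aligned}
m_{k+1}&=\beta_2m_k-(1-\beta_2)\nabla f(x_k),\\
x_{k+1}&=x_k+h(u_k-\lambda x_k),\qquad u_k\in\partial\phi\big(\beta_1m_k-(1-\beta_1)\nabla f(x_k)\big).
\end{aligned}\tag{1}
$$

Lion is the case $\phi=\|\cdot\|_1$. Muon with exact orthogonalization is the case of the nuclear norm. With $\alpha=\gamma$, $\beta_1=1-\varepsilon\gamma$ and $\beta_2=1-h\gamma$, the update (1) is the Euler scheme of

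$$
\begin{aligned}
\dot m&=-\alpha\nabla f(x)-\gamma m,\\
\dot x&=u-\lambda x,\qquad u\in\partial\phi(\tilde m),\quad \tilde m=m-\varepsilon(\alpha\nabla f(x)+\gamma m).
\end{aligned}\tag{2}
$$

The parameter $\varepsilon$ is the *gradient enhancement* of [2]. Taking $\beta_1=\beta_2$ leads to $\varepsilon=0$ in the limit.

**What Comes After Phase 2?** In [2], Phase 1 draws $x$ to the ball $B=\{x:\lambda\|x\|\le1\}$ and Phase 2 decreases a Lyapunov function. Two questions remain. The objective is the same for every $\varepsilon$, so what does the enhancement do? And if $B$ contains many minimizers, which one is chosen? Both are decided at the kink of $\phi$ at the origin, which the continuous-time theorem of [2] excludes by assuming differentiability.

We show that there is a third phase, with two features.

1) **[Newton's flow]** At a nondegenerate interior minimum, $\tilde m$ reaches zero in finite time and stays there. From then on,

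$$
\varepsilon\dot x=-\nabla^2f(x)^{-1}\nabla f(x),\qquad\text{that is,}\qquad \nabla f(x_t)=e^{-(t-T)/\varepsilon}\,\nabla f(x_T).\tag{3}
$$

The norm, the weight decay and the damping $\gamma$ have all disappeared. The second form of (3) needs no Hessian, and it survives asymptotically at degenerate minima.

2) **[Linear programming]** Since $1/\varepsilon>\gamma$, new gradients vanish faster than the momentum forgets old ones. The sign ignores magnitude, so the leftover momentum keeps driving the flat directions at full speed. For a linear model with data $(A,b)$, the trajectory solves

$$
\max_x\ m_0^\top x\qquad\text{s.t.}\qquad Ax=b,\quad \|x\|\le1/\lambda.\tag{4}
$$

Thus, despite the weight decay, it generically selects an interpolant of the *largest* permitted norm.

| Interior limit point | Enhancement | Decay of the loss |
|---|---|---|
| Nondegenerate minimum | $\varepsilon=0$ | exponent exactly $\frac23(\gamma+\lambda)$ |
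| Nondegenerate minimum | $\varepsilon>0$ | $O(e^{-2t/\varepsilon})$, along an exact Newton path |
| Any, with $f$ convex or analytic | $\varepsilon>0$ | at most $e^{-t/\varepsilon+o(t)}$, which is sharp |

*Table 1: Terminal rates of (2), valid for every norm and dimension. See Theorem 3.1.*

**Outline.** Section 2 collects preliminaries. Section 3 states the continuous-time results and relates them to earlier work. Section 4 treats the discrete algorithm, and Section 5 gives examples. Full proofs are in the appendix.

## 2 Preliminaries on Norms and Convex Functions

We write $|\cdot|$ for the Euclidean norm. The subdifferential of $\phi$ is

$$
\partial\phi(z)=\{u:\|u\|\le1,\ u^\top z=\phi(z)\},
$$

and it is unchanged when $z$ is multiplied by a positive number. If $y_t$ is absolutely continuous, then for almost every $t$ we have the chain rule $\frac{d}{dt}\phi(y_t)=u^\top\dot y_t$ for all $u\in\partial\phi(y_t)$. Indeed, $\phi(y_\tau)-u^\top y_\tau$ is minimized at $\tau=t$.

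Throughout, $f\in C^1(\mathbb R^d)$, $\alpha,\gamma,\lambda>0$ and $x_0\in B$. We assume $0<\varepsilon\gamma<1$ unless we explicitly set $\varepsilon=0$. A *trajectory* is a locally absolutely continuous curve on $[0,\infty)$ that satisfies (2) almost everywhere. Trajectories stay in $B$ and satisfy $\|\dot x\|\le2$. They exist because solutions are bounded and the right side of (2) is upper semicontinuous with nonempty compact convex values [6]. We do not assume uniqueness.

The following change of variables is checked by substitution.

**Lemma 2.1.** *Put $\beta=1-\varepsilon\gamma$, $g=\nabla f(x)$, $w=\beta m/(\varepsilon\alpha)$ and $z=\tilde m/(\varepsilon\alpha)$. Then (2) becomes*

$$
z=w-g,\qquad \dot w=-\gamma w-\frac{\beta}{\varepsilon}g=\frac{\beta z-w}{\varepsilon},\qquad \dot x=u-\lambda x,\quad u\in\partial\phi(z).\tag{5}
$$

In particular, on any interval where $z=0$ we have $\varepsilon\dot g=-g$, which is (3).

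To treat degenerate points $x^*$, we use the following condition:

$$
\text{for every }\eta>0,\qquad f(x)-f(x^*)\le\eta\,\phi(\nabla f(x))\quad\text{for all }x\text{ close enough to }x^*.\tag{6}
$$

It holds for convex $f$, because $f(x)-f(x^*)\le\|x-x^*\|\,\phi(\nabla f(x))$. It holds for real-analytic $f$ by the Łojasiewicz inequality [7], which gives $|f(x)-f(x^*)|^\vartheta\le C|\nabla f(x)|$ near $x^*$ for some $\vartheta\in(0,1)$.

## 3 Main Result: Continuous-Time

**Theorem 3.1.** *Let $(x_t,m_t)$ be a trajectory with $x_t\to x^*$.*

*1) **[Universal rate]** Suppose $\lambda\|x^*\|<1$ and (6) holds. Then*

$$
\phi(m_t)+|f(x_t)-f(x^*)|\le e^{-t/\varepsilon+o(t)}.
$$

*Moreover, either the left side decays faster than every exponential, or $\phi(w_t)=e^{-t/\varepsilon+o(t)}$ and Newton's law holds with vanishing relative error:*

$$
\int_0^\infty\phi\big(\nabla f(x_{t+\tau})-e^{-\tau/\varepsilon}w_t\big)\,d\tau=o\big(\phi(w_t)\big).\tag{7}
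$$

*2) **[Exact Newton phase]** Suppose $f$ is $C^2$, $\lambda\|x^*\|<1$ and $\nabla^2f(x^*)\succ0$. Then there is $T<\infty$ such that $\tilde m_t=0$ and (3) holds for all $t\ge T$.*

*For Lion, constraints may also be active. Let $I=\{i:\lambda|x_i^*|<1\}$. Suppose $f$ is $C^2$, $\nabla^2_{II}f(x^*)\succ0$, and $\partial_jf(x^*)\ne0$ for all $j\notin I$. Then for some $T$ and all $t\ge T$,*

$$
\nabla_If(x_t)=e^{-(t-T)/\varepsilon}\nabla_If(x_T),\qquad (x_t-x^*)_{I^c}=e^{-\lambda(t-T)}(x_T-x^*)_{I^c}.
$$

*3) **[No enhancement]** Let $\varepsilon=0$. Suppose $f$ is $C^2$, $\lambda\|x^*\|<1$, $\nabla f(x^*)=0$ and $\nabla^2f(x^*)\succ0$. Unless the trajectory is constant,*

$$
\limsup_{t\to\infty}\frac1t\log\big(f(x_t)-f(x^*)\big)=-\frac23(\gamma+\lambda).
$$

If $f$ is convex and has a unique minimizer, lying in the interior of $B$, then every trajectory converges to it by Lemma A.3. Part 1 then applies from every initial state.

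The exponent in part 1 cannot be improved. For $f(x)=x^{2j}$ on $\mathbb R$ and small $x_0$, the curve $x_t=x_0e^{-t/((2j-1)\varepsilon)}$ with $w=g$ is a trajectory. Its loss exponent $2j/((2j-1)\varepsilon)$ tends to $1/\varepsilon$ as $j\to\infty$.

The default $\beta_1=0.9$ gives $2/\varepsilon=20\gamma$. When $\lambda\ll\gamma$, this is about thirty times the exponent in part 3.

We next consider losses with many minimizers.

**Linear Models.** Let $f(x)=\ell(Ax)$, where $A\in\mathbb R^{n\times d}$ has rank $n$, and $\ell$ is $\mu$-strongly convex and $L$-smooth with minimizer $b$. Least squares is the basic example. Assume that

$$
S=\{x\in B:Ax=b\}
$$

contains a point $x^\circ$ with $\lambda\|x^\circ\|<1$. Let $\omega=\min(\gamma,\lambda)$, and measure the error in (4) by

$$
\operatorname{err}(x)=|Ax-b|+\Big|\max_{x'\in S}m_0^\top x'-m_0^\top x\Big|.
$$

Call the instance *regular* if one of the following holds.

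- (i) $m_0\in\operatorname{range}A^\top$. This includes $m_0=0$, and every $m_0$ when $n=d$.
- (ii) $\phi=\|\cdot\|_1$, and $b\notin A(F)$ for every face $F$ of the cube $B$ with $\dim A(F)<n$. This holds for almost every $b$.

**Theorem 3.2.** *For a linear model, every trajectory has the following properties.*

*1) **[Selection]** We have $\operatorname{err}(x_t)=O(e^{-\omega t/2})$. For almost every $m_0$, problem (4) has a unique solution, this solution is an extreme point of $S$, and $x_t$ converges to it.*

*2) **[Newton phase for the predictions]** If the instance is regular, there is $T<\infty$ such that*

$$
\nabla\ell(Ax_t)=e^{-(t-T)/\varepsilon}\,\nabla\ell(Ax_T)\qquad\text{for all }t\ge T.
$$

The selected point does not depend on $x_0$, $\gamma$, $\varepsilon$ or the size of $m_0$. For least squares, part 2 says that all residuals eventually shrink by the same factor, whatever the spectrum of $A$.

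The preference for extreme points has a local counterpart in nonlinear models.

**Proposition 3.3.** *Let $f=\ell\circ\psi$, with $\ell$ as above, $\psi:\mathbb R^d\to\mathbb R^n$, $n<d$, and both maps $C^2$. Let $J$ be the Jacobian of $\psi$. Suppose $x^*\in B$, $\psi(x^*)=b$, and $J(x^*)$ has rank $n$.*

*1) **[Interior interpolants are unstable]** Suppose $\lambda\|x^*\|<1$ and $\xi\notin\operatorname{range}J(x^*)^\top$. There is $r>0$ such that, for every $a>0$, every trajectory from $(x^*,a\xi)$ leaves the ball $\|x-x^*\|\le r$ by time $\varepsilon$.*

*2) **[Vertices attract]** For Lion, suppose $I=\{i:\lambda|x_i^*|<1\}$ has $n$ elements and the column submatrix $J_I(x^*)$ is invertible. Then $x_t\to x^*$ for every trajectory from a nonempty open set of initial states.*

*Proof sketch.* In the interior of $B$, the product $z^\top\dot x$ is at least a constant times $\phi(z)$. Integration by parts then shows that a trajectory which barely moves must have $z$ small compared with $w$ and $g$. By (5), this forces Newton's law.

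For linear models, write $w=e^{-\gamma t}c+A^\top p$. Here $c$ is $w_0$ corrected by a Lagrange multiplier at a solution $\bar x$ of (4). The Lyapunov function of [2] contains the Fenchel–Young gap of $\phi$. We use the gap of the *loss* instead:

$$
V=\ell(Ax)+\ell^*(p)-p^\top Ax,\qquad E=c^\top(\bar x-x)+e^{\gamma t}V,\tag{8}
$$

where $\ell^*$ is the convex conjugate. In regular instances $V$ reaches zero in finite time. In all instances, the discontinuous terms cancel in the estimate for $\dot E$, leaving $\dot E\le-\lambda E+O(e^{-\omega t/2})$. The complete proofs are in Appendices A.1–A.5.

### 3.1 Connection with Existing Results

**Rates for Lion-$\phi$.** The analyses in [2, 3, 4, 5] control stationarity measures, with sublinear rates. For convex composite problems with $\varepsilon=0$ and $\gamma=\lambda=1$, the energy of Hamiltonian descent [8] satisfies $\dot H\le-H$; see also [9]. Lemma A.3 adapts this argument and gives the exponent $\min(\gamma,\lambda)$. At interior limits, Theorem 3.1 replaces it by the larger, sharp exponent $1/\varepsilon$ and covers nonconvex losses. It also identifies the path.

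**Sliding Modes.** Finite-time convergence of signed gradient flows is due to Cortés [10]. The proof of Theorem 3.1(2) uses the classical reaching argument of sliding-mode control [11], which needs a definite Hessian. Theorem 3.1(1) and Theorem 3.2(1) concern cases where that argument does not apply. Cautious weight decay [12] modifies the optimizer to obtain a sliding motion toward smaller weights. Our results concern unmodified Lion.

**Hessian Damping and Newton's Method.** For $\phi=|\cdot|^2/2$, it is shown in [2] that (2) has Hessian-driven damping, whose relation to Newton's flow goes back to Alvarez, Attouch, Bolte and Redont [13]. Along a direction of curvature $a$, the characteristic equation is

$$
(s+\gamma)(s+\lambda)+\alpha a(1+\varepsilon s)=0.
$$

One root tends to $-1/\varepsilon$ as $a\to\infty$. The kink of a norm produces this limit at every positive curvature. Du and Su [14] interpret a single Muon step as an approximate Newton step under a Kronecker model of the curvature. Equation (3) needs no such structure.

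**Implicit Bias.** The constrained view of [2, 3] does not distinguish between the points of $S$. For steepest descent in a general norm, Gunasekar et al. [15] showed that the limit need not be the closest interpolant. To our knowledge, neither (3) nor the selection rule (4) has been established for Lion or Muon before.

## 4 Discrete Time Analysis

Fix $\gamma,\lambda,\varepsilon$ and the initial state. Run (1) with steps $0<h_k<\min(\varepsilon,1/\lambda)$, with $\beta_1=1-\varepsilon\gamma$, and with $\beta_2=1-\gamma h_k$ at step $k$. The step size of the hidden Newton iteration is

$$
\theta_k=\frac{h_k}{\varepsilon}=\frac{1-\beta_2}{1-\beta_1}.
$$

The assumption $\beta_2>\beta_1$ in [2] is exactly the condition $\theta_k<1$.

**Theorem 4.1.** *Consider a linear model as in Section 3.*

*1) **[Constant step]** There are $C,T,\bar h>0$ such that, whenever $h_k\equiv h\le\bar h$,*

$$
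\operatorname{err}(x_k)\le C\big(e^{-\omega hk/2}+\sqrt h+h\beta_2^{-k}\big)\qquad\text{for all }k.
$$

*If the instance is regular, then with $\theta=h/\varepsilon$,*

$$
\big|\nabla\ell(Ax_k)-(1-\theta)^{k-j}\nabla\ell(Ax_j)\big|\le Ch\qquad\text{for all }k\ge j\ge T/h.
$$

*2) **[Decaying step]** Let $h_k=a/(k+k_0)$ with $a\gamma<1$. Then $\operatorname{err}(x_k)\to0$, so for almost every $m_0$ the iterates converge to the extreme point solving (4). If the instance is regular and $a<\varepsilon$, there is a vector $p_\infty$ such that*

$$
\nabla\ell(Ax_k)=\pi_kp_\infty+O(1/k),\qquad \pi_k=\prod_{j<k}(1-\theta_j)\asymp k^{-a/\varepsilon}.
$$

Taking $A$ to be the identity covers every smooth strongly convex loss whose minimizer is interior to $B$. The Newton estimate in part 1 holds for all later times, with an error of the order of one step. The selection estimate in part 1 is informative only while $\beta_2^k\gg h$. Part 2 removes this restriction.

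## 5 Examples with Different $\phi$

Let $n<d$, and let $\bar x$ be the unique solution of (4).

**Lion.** At least $d-n$ coordinates of $\bar x$ equal $\pm1/\lambda$. Otherwise a nonzero vector of $\ker A$ would be supported on the unsaturated coordinates, and $\bar x$ would not be extreme.

**Muon.** All but at most $\sqrt n$ singular values of $\bar x$ equal $1/\lambda$. If $j$ of them are smaller, their singular vectors define a $j^2$-dimensional space of matrices in which small perturbations of either sign stay in $B$. Extremality forces $j^2\le n$. This is the usual dimension count for extreme matrices [16].

**Lion-$\ell_2$.** With $\Pi$ the orthogonal projection onto $\ker A$ and $A^+$ the pseudoinverse,

$$
\bar x=A^+b+\sqrt{\lambda^{-2}-|A^+b|^2}\ \frac{\Pi m_0}{|\Pi m_0|}.
$$

**A Deleted Example.** Selection can also occur when the momentum starts at zero. Train a least-squares model on $n+1$ examples, and at some time delete the last one, whose feature vector is $y$. At that time the momentum is $A^\top\nu+sy$ for some vector $\nu$ and scalar $s$. If $s\ne0$, Theorem 3.2 shows that $s\,y^\top x_t$ tends to its maximum over $S$. The prediction on the deleted example is pushed as far as the constraints allow.

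## 6 Discussion

It is suggested in [2] that weight decay leaves the solution unchanged once $B$ contains the unconstrained minimizer. This is correct for a unique minimizer. In an overparameterized linear model, however, the generically selected solution has norm exactly $1/\lambda$.

Our results do not give Lion the iteration complexity of a second-order method. The entry time and the constants of Theorem 4.1 depend on the conditioning, and that theorem scales $1-\beta_2$ with the step size. Also, the signed flow without momentum already reaches a nondegenerate minimum in finite time [10]. What the enhancement provides is a memory of length $1/\gamma$ together with a terminal time scale of only $\varepsilon$.

All gradients here are exact, and persistent minibatch noise may hide the leftover momentum. For nonlinear models we have only the local selection statements of Proposition 3.3. A global selection rule for neural networks remains open.

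## Appendix A: Proofs

Differential relations hold almost everywhere. The constant $C$ may change from line to line.

### A.1 The Universal Rate

The chain rule and (5) give

$$
\Big|\varepsilon\frac{d}{dt}\phi(w)+\phi(w)\Big|\le\beta\phi(z).\tag{9}
$$

Variation of constants gives

$$
w_t-e^{-(t-s)/\varepsilon}w_s=\frac\beta\varepsilon\int_s^te^{-(t-\tau)/\varepsilon}z_\tau\,d\tau.\tag{10}
$$

Since $g=w-z$, integrating (10) yields

$$
\int_s^t\phi\big(g_\tau-e^{-(\tau-s)/\varepsilon}w_s\big)\,d\tau\le2\int_s^t\phi(z_\tau)\,d\tau.\tag{11}
$$

**Lemma A.1.** *Let $\delta>0$. Suppose that $\lambda\|x\|\le1-\delta$ and $\|x-x^*\|\le r\le\varepsilon\delta/4$ on $[s,t]$. Then*

$$
\frac\delta2\int_s^t\phi(z)\le f(x_s)-f(x_t)+2r\phi(w_s).
$$

*Proof.* We have

$$
\delta\phi(z)\le\phi(z)-\lambda z^\top x=z^\top\dot x=w^\top\dot x-\tfrac{d}{dt}f(x).
$$

Integrate $w^\top\dot x$ by parts against $x-x^*$, and use $\varepsilon\phi(\dot w)\le\phi(w)+\phi(z)$:

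$$
\int_s^tw^\top\dot x\le r\Big(\phi(w_s)+\phi(w_t)+\frac1\varepsilon\int_s^t\phi(w)+\frac1\varepsilon\int_s^t\phi(z)\Big).
$$

By (9), $\phi(w_t)+\varepsilon^{-1}\int_s^t\phi(w)\le\phi(w_s)+\varepsilon^{-1}\int_s^t\phi(z)$. Hence

$$
\int_s^tw^\top\dot x\le2r\phi(w_s)+\frac{2r}{\varepsilon}\int_s^t\phi(z).
$$

The claim follows from $2r/\varepsilon\le\delta/2$. ∎

*Proof of Theorem 3.1(1).* Put

$$
Z_s=\frac1\varepsilon\int_s^\infty\phi(z),\qquad N=\phi(w)+Z.
$$

Apply Lemma A.1 with $t\to\infty$ and $r=\sup_{\tau\ge s}\|x_\tau-x^*\|$, which tends to zero with $s\to\infty$. This shows that $Z_s$ is finite. Together with (6) and $\phi(g)\le\phi(w)+\phi(z)$, it also shows that for every $\eta>0$,

$$
Z_s\le\eta\big(\phi(w_s)+\phi(z_s)\big)\qquad\text{for all large }s.\tag{12}
$$

By (9),

$$
-\phi(w)-2\phi(z)\le\varepsilon\dot N\le-\phi(w)-(1-\beta)\phi(z).\tag{13}
$$

By $\|\dot x\|\le2$ and (11),

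$$
|f(x_s)-f(x^*)|\le2\int_s^\infty\phi(g)\le4\varepsilon N_s.
$$

It therefore suffices to study $N$. If $N$ reaches zero, it stays there and we are done. Otherwise put $q=Z/N$ and $\zeta=\phi(z)/N$. For each fixed $\eta<1/8$, (12) and (13) give, at all large times,

$$
\zeta\ge q/\eta-1,\qquad \varepsilon\dot q\le-\zeta+q(1+2\zeta).
$$

When $2\eta\le q\le1/4$, these imply $\zeta\ge1$ and $\varepsilon\dot q\le-\zeta/2+1/4\le-1/4$. There are two cases.

Suppose $q\ge1/4$ at all large times. Since $\eta$ is arbitrary, $\zeta\to\infty$. Then $\varepsilon\dot N/N\le-(1-\beta)\zeta\to-\infty$, so $N$ decays faster than every exponential.

Suppose instead that $q<1/4$ at arbitrarily large times. After a sufficiently late such time, $q$ falls to at most $2\eta$ and never exceeds that value again. Hence $q\to0$, that is, $Z=o(\phi(w))$. Now (11) gives (7). By (10),

$$
\phi(w_{s+\tau}-e^{-\tau/\varepsilon}w_s)\le Z_s=o(\phi(w_s)).
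$$

So $\log\phi(w_{s+\tau})-\log\phi(w_s)\to-\tau/\varepsilon$, uniformly for $\tau\in[0,1]$. Summing over unit intervals shows that both $\phi(w_t)$ and $N_t$ equal $e^{-t/\varepsilon+o(t)}$. ∎

### A.2 The Exact Newton Phase

**Lemma A.2.** *Let $f$ be $C^2$, let $\kappa>0$, and let $I$ be a set of coordinates with $\nabla_If(x^*)=0$ and $G=\nabla^2_{II}f(x^*)\succ0$. There are $r,C>0$ with the following property. Suppose that, on an interval starting at $s$,*

$$
|x-x^*|\le r,\qquad|\dot x_{I^c}|\le r,\qquad z_I^\top\dot x_I\ge\kappa|z_I|.
$$

*Then, on that interval, $|z_I(t)|\le C|z_I(s)|$, and $z_I(t)=0$ for $t\ge s+C|z_I(s)|$.*

*Proof.* By (5), $\dot z=-\gamma z-g/\varepsilon-\nabla^2f(x)\dot x$. Since $\dot x$ is bounded,

$$
\dot z_I=-\gamma z_I-G\dot x_I+\xi,
$$

where $|\xi|$ tends to zero uniformly as $r\to0$. Put $R=z_I^\top G^{-1}z_I$. For small $r$,

$$
\dot R\le-2\kappa|z_I|+2|z_I|\,|G^{-1}\xi|\le-\kappa|z_I|\le-\kappa'\sqrt R
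$$

for some $\kappa'>0$. Thus $\sqrt R$ decreases at rate at least $\kappa'/2$ until it reaches zero, where it stays. ∎

*Proof of Theorem 3.1(2).* Since $g_t\to\nabla f(x^*)$, (5) gives $z_t\to-\nabla f(x^*)/(\varepsilon\gamma)$.

In the interior case, Lemma A.1 shows that $\phi(z)$ is integrable, so $\nabla f(x^*)=0$. Also $z^\top\dot x\ge\delta\phi(z)$ at large times, for some $\delta>0$. Lemma A.2, applied to all coordinates, gives $z=0$ after a finite time. Lemma 2.1 then gives (3).

For Lion, if $\partial_jf(x^*)\ne0$, then $u_j$ is eventually a constant $\pm1$. Hence $\lambda x_j^*=u_j$ and eventually $\dot x_j=-\lambda(x_j-x_j^*)$. This proves the formula on $I^c$ and shows that $\nabla_If(x^*)=0$. At large times $z_I^\top\dot x_I\ge\delta\|z_I\|_1$. By Lemma A.2, $z_I=0$ eventually, and then $\varepsilon\dot g_I=-g_I$. ∎

### A.3 Lion-$\phi$ without Gradient Enhancement

*Proof of Theorem 3.1(3).* We use the virial argument of classical mechanics. Put

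$$
U=\alpha(f(x)-f(x^*)),\qquad K=\phi(m)-\lambda m^\top x,\qquad H=U+K.
$$

Here $H$ is the Lyapunov function of [2]. Since $u\in\partial\phi(m)$, we have $m^\top\dot x=K$. The chain rule gives $\dot K=\dot x^\top\dot m-\lambda K$, and hence

$$
\dot H=-(\gamma+\lambda)K.
$$

For $x$ near $x^*$, we have $U\ge0$ and $K\ge\delta\phi(m)$ for some $\delta>0$. There, $H$ vanishes only at $(x^*,0)$, and $-(\gamma+\lambda)H\le\dot H\le0$. The set of times at which the state equals $(x^*,0)$ is therefore open and closed. So a nonconstant trajectory has $H>0$ at all large times.

Let $Q=m^\top(x-x^*)$, which is $o(H)$. Taylor's theorem gives $\alpha g^\top(x-x^*)=(2+o(1))U$. Therefore

$$
\dot Q=K-(2+o(1))U-\gamma Q=3K-2H+o(H).
$$

The function $\tilde H=H+\frac{\gamma+\lambda}{3}Q=(1+o(1))H$ then satisfies

$$
\frac{d}{dt}\tilde H=-\Big(\frac23(\gamma+\lambda)+o(1)\Big)\tilde H.
$$

Thus $t^{-1}\log H\to-\frac23(\gamma+\lambda)$. Finally, $U\le H$, and $U/H$ cannot tend to zero, since that would give $\dot H/H\to-(\gamma+\lambda)$. This proves the claim. ∎

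### A.4 Linear Models

**Lemma A.3.** *Let $f$ be convex with a global minimizer $\bar x\in B$. Put*

$$
\Psi(y)=\phi(y)-\lambda\bar x^\top y\ge0,\qquad \mathcal L=f(x)-f(\bar x)+\frac\varepsilon\beta\Psi(w).
$$

*Then $\dot{\mathcal L}\le-\omega\mathcal L$. If $\nabla f$ is Lipschitz, the scheme of Section 4 satisfies $\mathcal L_{k+1}\le(1-\omega h_k)\mathcal L_k+Ch_k^2$.*

*Proof.* We have $w^\top(u-\lambda\bar x)\le\Psi(w)$ and $z^\top(u-\lambda\bar x)=\Psi(z)$. By convexity and $g=w-z$,

$$
g^\top(u-\lambda x)\le\Psi(w)-\Psi(z)-\lambda(f(x)-f(\bar x)).
$$

The chain rule gives $\varepsilon\frac{d}{dt}\Psi(w)\le\beta\Psi(z)-\Psi(w)$. Divide this by $\beta$, add the two inequalities, and use $1-\beta=\varepsilon\gamma$:

$$
\dot{\mathcal L}\le-\lambda(f(x)-f(\bar x))-\gamma\frac\varepsilon\beta\Psi(w)\le-\omega\mathcal L.
$$

In discrete time, $w_{k+1}=(1-\theta_k)w_k+\theta_k\beta z_k$. Sublinearity gives

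$$
\Psi(w_{k+1})-\Psi(w_k)\le\theta_k\big(\beta\Psi(z_k)-\Psi(w_k)\big).
$$

The iterates stay in $B$, so smoothness gives $f(x_{k+1})\le f(x_k)+h_kg_k^\top(u_k-\lambda x_k)+Ch_k^2$. Add as before. ∎

*Proof of Theorem 3.2.*

**Step 1: separate the leftover momentum.** Let $\bar x$ solve (4). The affine set $\{Ax=b\}$ meets the interior of $B$, so a Lagrange multiplier exists. That is, for some $\nu\in\mathbb R^n$, the point $\bar x$ maximizes $c^\top x$ over all of $B$, where $c=w_0-A^\top\nu$. Define

$$
\sigma=e^{-\gamma t},\qquad p_0=\nu,\qquad \dot p=-\gamma p-\frac\beta\varepsilon\nabla\ell(Ax),\qquad v=p-\nabla\ell(Ax).
$$

Then

$$
w=\sigma c+A^\top p,\qquad z=\sigma c+A^\top v,\qquad\varepsilon\dot p=\beta v-p.\tag{14}
$$

Put $\rho=|Ax-b|+|p|$. Lemma A.3 and strong convexity give $|Ax-b|=O(e^{-\omega t/2})$. Since $\omega/2<\gamma$, the equation for $p$ then gives $\rho=O(e^{-\omega t/2})$. Also $|v|+|\dot p|\le C\rho$.

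**Step 2: differentiate the Fenchel–Young gap.** The function $V$ in (8) is the optimality gap of $y\mapsto\ell(y)-p^\top y$ at $y=Ax$, where the gradient is $-v$. Therefore

$$
\frac{|v|^2}{2L}\le V\le\frac{|v|^2}{2\mu},\qquad|\nabla\ell^*(p)-Ax|\le\frac{|v|}{\mu}.\tag{15}
$$

Its derivative is

$$
\dot V=-v^\top A(u-\lambda x)+(\nabla\ell^*(p)-Ax)^\top\dot p.
$$

Using $A\bar x=b$ and $V\le C\rho|v|$, we find a constant $C_0$ such that

$$
\dot V+(\gamma+\lambda)V\le-v^\top A(u-\lambda\bar x)+C_0\rho|v|.\tag{16}
$$

**Step 3: selection.** Since $x$ and $u/\lambda$ lie in $B$, both

$$
P=c^\top(\bar x-x)\qquad\text{and}\qquad\Delta=c^\top(\lambda\bar x-u)
$$

are nonnegative. They satisfy $\dot P=\Delta-\lambda P$.

We absorb the last term of (16) by moving the comparison point. Put $y=C_0\rho A^+v/(\lambda|v|)$, with $y=0$ if $v=0$. Then put

$$
s=\frac{\lambda\|y\|}{1-\lambda\|x^\circ\|},\qquad x'=(1-s)\bar x+sx^\circ+y.
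$$

When $\rho$ is below a fixed threshold, $s\le1$, and the triangle inequality gives $x'\in B$. Moreover, $\|x'-\bar x\|\le C\rho$ and $\lambda v^\top A(x'-\bar x)=C_0\rho|v|$. Since $u\in\partial\phi(z)$,

$$
0\le z^\top(u-\lambda x')\le\sigma(-\Delta+C\rho)+v^\top A(u-\lambda\bar x)-C_0\rho|v|.
$$

Combining this with (16) gives

$$
\dot V+(\gamma+\lambda)V\le\sigma(-\Delta+C\rho).\tag{17}
$$

For $E=P+V/\sigma$, the terms $\Delta$ cancel, so $\dot E\le-\lambda E+C\rho$ at all large times. As $\omega/2<\lambda$, we get $0\le P\le E=O(e^{-\omega t/2})$. The identity

$$
w_0^\top(\bar x-x)=P+\nu^\top(b-Ax)
$$

shows that $\operatorname{err}(x)\le C(P+\rho)$, which proves the rate.

The support function of $S$ is convex and finite, hence differentiable almost everywhere. At a point $m_0$ of differentiability, the maximizer in (4) is unique, and so it is extreme. Compactness of $B$ then gives $x_t\to\bar x$.

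**Step 4: the Newton phase.** We claim that in a regular instance there is $\kappa>0$ with

$$
v^\top A(u-\lambda\bar x)\ge\kappa|v|.\tag{18}
$$

In case (i), choose $\bar x=x^\circ$ and $c=0$ in Step 1. The left side of (18) is then at least $(1-\lambda\|x^\circ\|)\phi(A^\top v)$, and $A^\top$ is injective.

In case (ii), let $I=\{i:\lambda|\bar x_i|<1\}$. Then $c_I=0$, because $\bar x$ maximizes $c^\top x$ over the cube. The assumption on $b$ says that $A_I$ has rank $n$. Since $z_I=A_I^\top v$,

$$
v^\top A(u-\lambda\bar x)=z^\top(u-\lambda\bar x)+\sigma\Delta\ge\sum_{i\in I}(1-\lambda|\bar x_i|)\,|z_i|\ge\kappa|v|.
$$

Once $C_0\rho\le\kappa/2$, inequalities (15), (16) and (18) give

$$
\dot V\le-\frac\kappa2\sqrt{2\mu V}.\tag{19}
$$

So $V$ and $v$ vanish after a finite time. From then on $p=\nabla\ell(Ax)$, and $\varepsilon\dot p=-p$ by (14). ∎

### A.5 Nonlinear Models

*Proof of Proposition 3.3(1).* All constants here are independent of $a$ and of small $r$. Suppose $\|x_t-x^*\|\le r$ on $[0,\varepsilon]$. Since $x_0=x^*$ minimizes $f$, Lemma A.1 and (11) give

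$$
\int_0^\varepsilon\phi(g_t-e^{-t/\varepsilon}w_0)\,dt\le Cr\phi(w_0).
$$

In particular, $\int_0^\varepsilon\phi(g)\le C\phi(w_0)$. Choose $y\in\ker J(x^*)$ with $y^\top\xi=\phi(\xi)$. Then

$$
\int_0^\varepsilon y^\top g\ge\big(\varepsilon(1-e^{-1})-Cr\big)\phi(w_0).
$$

On the other hand, $g=J(x)^\top\nabla\ell(\psi(x))$ and $|J(x)y|\le Cr$. The smallest singular value of $J(x)$ is bounded below near $x^*$, so $|y^\top g|\le Cr\phi(g)$. The same integral is therefore at most $Cr\phi(w_0)$. This is a contradiction for small $r$. ∎

*Proof of Proposition 3.3(2).* We have $\nabla f(x^*)=0$ and

$$
\nabla^2_{II}f(x^*)=J_I(x^*)^\top\nabla^2\ell(b)J_I(x^*)\succ0.
$$

Near $x^*$, $z_I^\top\dot x_I\ge\kappa|z_I|$ for some $\kappa>0$. Fix $r$ small enough for this inequality and for Lemma A.2. By the inverse function theorem, we may also assume that, for $|x-x^*|\le r$, the matrix $J_I(x)^{-1}$ is bounded and

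$$
|x-x^*|\le C\big(|\psi(x)-b|+|(x-x^*)_{I^c}|\big).
$$

Put $s_j=\lambda x_j^*\in\{\pm1\}$ for $j\notin I$. For small $\eta>0$, consider the open set of initial states with

$$
x_0\in\operatorname{int}B,\qquad|x_0-x^*|<\eta,\qquad|w_I(0)|<\eta,\qquad s_jw_j(0)>1\quad(j\notin I).
$$

Let $t_1>0$ be the first time at which $|x-x^*|=r$, or $z_j=0$ for some $j\notin I$. Before $t_1$ we have $u_j=s_j$, so $(x-x^*)_{I^c}$ decays as $e^{-\lambda t}$ and $|\dot x_{I^c}|\le\lambda\eta$. By Lemma A.2, $|z_I|\le C\eta$, and $z_I$ vanishes after time $C\eta$.

Equation (10) now gives $|g_I|\le C\eta e^{-t/\varepsilon}$. Since $g_I=J_I(x)^\top\nabla\ell(\psi(x))$, a bound of the same form holds for $|g|$ and for $|\psi(x)-b|$. Hence

$$
|x_t-x^*|\le C\eta\big(e^{-t/\varepsilon}+e^{-\lambda t}\big).
$$

Because $\gamma<1/\varepsilon$, we also have, for $j\notin I$,

$$
e^{\gamma t}s_jz_j(t)=s_j\Big(w_j(0)-\frac\beta\varepsilon\int_0^te^{\gamma\tau}g_j(\tau)\,d\tau-e^{\gamma t}g_j(t)\Big)\ge1-C\eta.
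$$

For small $\eta$, these two bounds rule out $t_1<\infty$. The first then proves convergence. ∎

### A.6 Discrete Time Analysis

*Proof of Theorem 4.1.* Keep $\bar x$, $\nu$ and $c$ from Appendix A.4. Put $\sigma_k=\prod_{j<k}(1-\gamma h_j)$, $p_0=\nu$ and $v_k=p_k-\nabla\ell(Ax_k)$, and define

$$
p_{k+1}=(1-\gamma h_k)p_k-\theta_k\beta\nabla\ell(Ax_k)=(1-\theta_k)p_k+\theta_k\beta v_k.\tag{20}
$$

Then $z_k=\sigma_kc+A^\top v_k$. Define $\rho_k,V_k,P_k,\Delta_k,E_k$ as before. The pairs $(x_k,p_k)$ are bounded uniformly in the steps, and

$$
|Ax_k-b|\le C\sqrt{\mathcal L_k},\qquad|p_{k+1}|\le(1-\gamma h_k)|p_k|+Ch_k\sqrt{\mathcal L_k}.\tag{21}
$$

The function $V(x,p)$ has a Lipschitz gradient, and $(x_k,p_k)$ takes Euler steps. Hence $V_{k+1}\le V_k+h_k\dot V_k+Ch_k^2$, where $\dot V_k$ is the expression for $\dot V$ evaluated at step $k$. The bounds (17) and (19) are pointwise inequalities for this expression, valid whenever $\rho_k$ is below a fixed threshold. We use them to derive two recursions for such $k$.

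First, (17) gives

$$
V_{k+1}\le(1-\gamma h_k)(1-\lambda h_k)V_k+h_k\sigma_k(-\Delta_k+C\rho_k)+Ch_k^2.
$$

Divide by $\sigma_{k+1}$ and add $P_{k+1}=(1-\lambda h_k)P_k+h_k\Delta_k$. Since $\Delta_k\ge0$ and $1\le\sigma_k/\sigma_{k+1}\le1/\beta$,

$$
E_{k+1}\le(1-\lambda h_k)E_k+Ch_k\big(\rho_k+h_k/\sigma_k\big).\tag{22}
$$

Second, in a regular instance, (19) gives $V_{k+1}\le V_k-4c_1h_k\sqrt{V_k}+Ch_k^2$ for some $c_1>0$. If $\sqrt{V_k}\ge Ch_k/(2c_1)$, then $0\le V_{k+1}\le V_k-2c_1h_k\sqrt{V_k}$. Otherwise $V_{k+1}\le C_1^2h_k^2$ for a constant $C_1$. In both cases,

$$
\sqrt{V_{k+1}}\le\max\big\{\sqrt{V_k}-c_1h_k,\ C_1h_k\big\}.\tag{23}
$$

**Constant step.** Lemma A.3 and (21) give $\rho_k\le C(e^{-\omega hk/2}+\sqrt h)$. For small $h$, the recursions therefore hold from an index $k_1=\lceil T_1/h\rceil$, with $T_1$ independent of $h$. At that index $\sigma_{k_1}$ is bounded below and $E_{k_1}$ is bounded above, uniformly in $h$. Summing (22) gives

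$$
E_k\le C\big(e^{-\omega hk/2}+\sqrt h+h/\sigma_k\big)\qquad(k\ge k_1).
$$

This proves the bound on $\operatorname{err}(x_k)$. For $k<k_1$ it holds after enlarging $C$.

In a regular instance, (23) gives $\sqrt{V_k}\le C_1h$ for all $k\ge T/h$, with $T$ independent of $h$. By (15), $|v_k|\le Ch$ for these $k$. Equation (20) then gives

$$
|p_k-(1-\theta)^{k-j}p_j|\le Ch\qquad(k\ge j\ge T/h).
$$

Substituting $\nabla\ell(Ax_k)=p_k-v_k$ finishes part 1.

**Decaying step.** We use an elementary fact. If $\sum h_k=\infty$, $\chi>0$, and a nonnegative sequence satisfies $y_{k+1}\le(1-\chi h_k)y_k+o(h_k)$, then $y_k\to0$.

Applied to Lemma A.3 and (21), this gives $\rho_k\to0$. Since $\sigma_k\asymp k^{-a\gamma}$ and $a\gamma<1$, we also have $h_k/\sigma_k\to0$. Then (22) gives $E_k\to0$, and so $\operatorname{err}(x_k)\to0$.

In a regular instance, (23) and $\sum h_k=\infty$ imply that $\sqrt{V_k}\le C_1h_{k-1}$ for arbitrarily large $k$. For large $k$ we have $C_1(h_{k-1}-h_k)\le c_1h_k$, so (23) carries this inequality from $k$ to $k+1$. Hence $|v_k|=O(1/k)$. By (20),

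$$
\frac{p_{k+1}}{\pi_{k+1}}-\frac{p_k}{\pi_k}=\frac{\theta_k\beta v_k}{\pi_{k+1}}=O\big(k^{a/\varepsilon-2}\big).
$$

If $a<\varepsilon$, these increments are summable, and $p_k/\pi_k=p_\infty+O(k^{a/\varepsilon-1})$ for some vector $p_\infty$. Therefore $\nabla\ell(Ax_k)=p_k-v_k=\pi_kp_\infty+O(1/k)$. ∎
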